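# Asymptotically exact minimax risk for the scale of a normal mixture with bounded means: truncation, number of components and the Pólya urn MISE bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian MISE bounds stated by Mukhopadhyay and Bhattacharya (2012) for two Pólya urn density estimators contain the mean squared error of a plug-in estimator of $k$, the common scale of a mixture of normal densities truncated to $[-a,a]$. We determine how small this term can be. Suppose that $a$ is fixed, the means lie in $[-A,A]$, and $k$ lies in a known interval $[k_-,k_+]\subset(0,\infty)$. Then the minimax value of the term is asymptotic to
$$\frac{A^4}{16k_-^2}\left(\frac{\log\log n}{\log n}\right)^2 .$$
Without truncation, where the order was known, the constant is four times smaller. In both cases we give a formula with relative error $O((\log n)^{-1/2})$ and an explicit estimator attaining it. Not knowing $A$ costs another factor of exactly four. For $k^2$ we also find the exact asymptotic risk when the mixture has at most $M_n\to\infty$ components with free weights. These results limit the stated bounds; they do not limit density estimation itself.

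## 1 Introduction

### 1.1 Two Pólya urn estimators and their bandwidth

Mukhopadhyay and Bhattacharya (2012), henceforth MB, compare density estimators derived from the Dirichlet process mixtures of Escobar and West (EW) and of Bhattacharya (SB). Their true density is a location mixture of truncated normal kernels with unknown scale $k$. Both estimators take as bandwidth a consistent estimator $\tilde k_n$ of $k$, plus a vanishing quantity.

Their main results, Theorems 6.1 and 6.4, have the form
$$E[\mathrm{MISE}]=O\big(d_n+E(\tilde k_n-k)^2\big).\tag{1}$$
The deterministic term $d_n$ depends on the model and its prior parameters. MB make it polynomially small and compare the models through it. The second term is left out of that comparison, and no rate is given for it. We find its minimax value, which turns out to dominate (1).

We neither use nor vouch for (1), whose proof takes the limit of the posterior mean to be the true density without showing it. Our statements about (1) concern its right-hand side.

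### 1.2 Earlier work on the unknown scale

The results known to us concern untruncated kernels. Matias (2002) and Butucea and Matias (2005) showed that an unknown noise variance in deconvolution can be learned only at logarithmic rates. The closest result is that of Kotekal (2024): for bounded means, the minimax squared error has order $(\log\log n/\log n)^2$. His estimator uses cumulants, and his lower bound uses moment matching.

For $M$ components, Lindsay (1989) estimated the variance from moment matrices. Wu and Yang (2020) obtained the error $n^{-1/(2M)}$ up to a factor polynomial in $M$. Further rates and inverse bounds appear in Kim and Sen (2026), Bariletto et al. (2026) and arXiv:2612.13478. As far as we know, none of these works identifies the minimax constant.

## 2 Overview of our contributions

We obtain the constant in Kotekal's rate, together with all its iterated-logarithm corrections, and we do the same for MB's truncated model (Theorem 5.2). Truncation destroys the convolution structure on which cumulant methods rest. Nevertheless, to first order it multiplies the risk by four, whatever the fixed window.

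For $M\to\infty$ we replace the polynomial factor of Wu and Yang by the exact constant. We also locate the number of components beyond which a bound on $M$ no longer helps (Theorem 5.3). Theorem 5.4 gives the exact cost of not knowing the support.

The main point is that a single kernel and its Gauss quadrature approximation form an asymptotically least favourable pair. Pairs of this kind were used by Wu and Verdú (2010), Wu and Yang (2020) and Polyanskiy and Wu (2020). We show that no pair is asymptotically harder, using a Hermite version of the polynomials introduced for codes and designs by Levenshtein (see Levenshtein, 1998). Under truncation we use a quadrature for exponentials, controlled through the classical positivity of exponential B-splines. The reduction to a hardest pair follows Donoho and Liu (1991).

Section 3 states the assumptions and Section 4 constructs the estimator. Section 5 gives the minimax risks, and Section 6 returns to (1). Proofs are in the supplement.

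## 3 Assumptions and the critical number of components

Fix $0<a\le\infty$, $A>0$ and $0<k_-<k_+<\infty$. Let $K(\cdot\mid\theta,k)$ be the $N(\theta,k^2)$ density conditioned on $[-a,a]$, so that $a=\infty$ means no truncation. The data $Y_1,\dots,Y_n$ are independent with density
$$f_{F,k}(y)=\int K(y\mid\theta,k)\,dF(\theta).$$
Let $\mathcal F(A)$ consist of the pairs $(F,k)$ with $F$ supported in $[-A,A]$ and $k\in[k_-,k_+]$. Let $\mathcal F_M(A)$ be the subclass in which $F$ has at most $M$ atoms. MB's setting is $a<\infty$ and $A=a+c$.

Throughout, $C$ denotes constants depending only on $a,A,k_-,k_+$, and
$$\ell_n=\sqrt{\log n},\qquad r_n=\frac{\log\log n}{\log n}.$$
For real $M>0$ put
$$w_n(M,k)=\Gamma_M(k)\,n^{-1/(2M)},\qquad
\Gamma_M(k)=\begin{cases}2k^2,&a=\infty,\\ 16Mk^4/(ea^2),&a<\infty.\end{cases}$$
This will be the variance gap that $M$ components can conceal. Doing so requires means as large as $2\sqrt{Mw_n}$. We therefore define the critical number $N_n=N_n(A,k)$ and the critical gap by
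$$4N_n\,w_n(N_n,k)=A^2,\qquad \omega_n(A,k)=\frac{A^2}{4N_n}.$$
Equivalently, $(N_n/\lambda)^{2\kappa N_n}=n$, where
$$(\kappa,\lambda)=\Big(1,\frac{A^2}{8k^2}\Big)\ \text{ if }a=\infty,\qquad
(\kappa,\lambda)=\Big(2,\frac{\sqrt e\,aA}{8k^2}\Big)\ \text{ if }a<\infty .$$
With the Lambert function $W$, defined by $W(x)e^{W(x)}=x$, this gives
$$\omega_n(A,k)=\frac{\kappa A^2}{2\log n}\,W\!\Big(\frac{\log n}{2\kappa\lambda}\Big)\sim\frac{\kappa A^2}{2}\,r_n,\tag{2}$$
uniformly in $k\in[k_-,k_+]$.

## 4 An upper confidence bound for the scale

For $s\le k$, the function $e^{y^2/(2s^2)}f_{F,k}(y)$ is the Laplace transform of a positive measure, so its even derivatives are nonnegative. We look for the largest $s$ at which the data are compatible with this property.

Let $H_j$ be the monic Hermite polynomials for the standard normal law. Put $h_j=H_j/\sqrt{j!}$, and let $\xi_N$ be the largest zero of $H_N$. For $a<\infty$ let $\pi_N(y)=(1-y^2/a^2)^{2N}$, with norms taken on $[-a,a]$. For $0\le r\le2N$ define
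$$g_{s,r,N}(y)=\begin{cases}h_r(y/s),&a=\infty,\\[2pt] e^{y^2/(2s^2)}\,\pi_N^{(r)}(y)/\|\pi_N^{(r)}\|_2,&a<\infty.\end{cases}$$
Put $J_n=\lceil1/r_n\rceil$ and $t_n=e^{\ell_n}/\sqrt n$. Let $\bar k_n$ be the largest $s\in[k_-,k_+]$ such that
$$\frac1n\sum_{i=1}^ng_{s,2j,N}(Y_i)\ge-t_n\qquad\text{for all }1\le j\le N\le J_n.\tag{3}$$
If there is no such $s$, put $\bar k_n=k_-$. The definition does not involve $A$.

The next lemma determines when (3) must fail.

**Lemma 4.1.** *For every $N\ge2$ there are numbers $0\le c_j\le2N^2\binom Nj/j!$ such that*
$$1+\sum_{j=1}^{N-1}c_jH_{2j}(x)\le0\qquad\text{for }|x|\le\xi_N-1/N.$$

**Theorem 4.2.** *For all large $n$ and all $(F,k)\in\mathcal F(A)$, with probability at least $1-e^{-\ell_n}$,*
$$k^2\le\bar k_n^2\le k^2+(1+5/\ell_n)\,\omega_n(A,k).$$
*If $a<\infty$, the failure probabilities are summable in $n$.*

*Proof.* Both results are proved in Section S-2. ∎

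*Remark 1:* Every $H_{2j}(\cdot/\sqrt w)$ has nonnegative mean under $F*N(0,w)$. If this law shares its first $2N-2$ moments with a law on $[-A,A]$, Lemma 4.1 therefore forces $\sqrt w\,(\xi_N-1/N)<A$, whatever $F$ is. The Gauss–Hermite rule achieves $\sqrt w\,\xi_N=A$ with $F=\delta_0$. This is why the upper and lower bounds meet.

## 5 Minimax risk bounds

### 5.1 The main result for arbitrary mixing distributions

All our lower bounds come from the following pair.

**Lemma 5.1.** *Let $k\in[k_-,k_+]$, let $N$ be a large integer, and let $0<w\le A^2/(4N)$. There are a scale $k'$ with $(1-C/N)w\le k^2-k'^2\le w$ and a law $F'$ with $N$ atoms in $[-A,A]$ such that*
$$\chi^2(f_{F',k'}\,\|\,f_{\delta_0,k})^{1/2}\le e^{C\sqrt N}\{w/\Gamma_N(k)\}^N .$$

Define $\hat k_n^2$ as $\bar k_n^2-\frac12\omega_n(A,\bar k_n)$, projected onto $[k_-^2,k_+^2]$.

**Theorem 5.2.** *Under the assumptions of Section 3,*
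$$\inf_{\tilde k}\sup_{\mathcal F(A)}E(\tilde k-k)^2=\frac{\omega_n(A,k_-)^2}{16k_-^2}\,\{1+O(1/\ell_n)\},\tag{4}$$
$$\inf_{\tilde k}\sup_{\mathcal F(A)}E(\tilde k^2-k^2)^2=\frac{\omega_n(A,k_+)^2}{4}\,\{1+O(1/\ell_n)\}.\tag{5}$$
*The estimator $\hat k_n$ attains both. The same holds over $\mathcal F_{M_n}(A)$ if $M_n\ge\log n$.*

*Proof.* The lemma is proved in Section S-3.1 and the theorem in Section S-3.2. ∎

*Remark 1:* By (2), the risk (5) is asymptotic to $A^4r_n^2/16$ without truncation and to $A^4r_n^2/4$ with it. The width of the window enters only through $\lambda$.

*Remark 2:* Formulas (4) and (5) also hold for independent $Y_i\sim K(\cdot\mid\theta_i,k)$, with the supremum taken over fixed $\theta_i\in[-A,A]$. The upper bounds use only means and variances of sample averages, so they apply with $F=n^{-1}\sum\delta_{\theta_i}$. The lower bounds follow by drawing the $\theta_i$ from $F$.

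For $a=\infty$, the constant $A^4/16$ also persists when $k_-=0$, since one may first add independent standard normal noise to the data. This identifies the constant in Kotekal's problem.

### 5.2 The main result for at most $M_n$ components

**Theorem 5.3.** *Let $M_n\to\infty$ and $N_n=N_n(A,k_+)$. Then*
$$\inf_{\tilde k}\sup_{\mathcal F_{M_n}(A)}E(\tilde k^2-k^2)^2\sim\tfrac14\,w_n\big(\min(M_n,N_n),\,k_+\big)^2 .$$

*Proof.* This is proved in Section S-3.3. ∎

*Remark 1:* Below $N_n\sim\log n/(2\kappa\log\log n)$, the asymptotic risk does not depend on $A$, and truncation multiplies it by a factor of order $M_n^2$. Above $N_n$ it does not depend on $M_n$. No unbounded sequence $M_n$ permits a polynomial rate.

### 5.3 Unknown support

Write $R_n(\tilde k;A)=\sup_{\mathcal F(A)}E(\tilde k_n-k)^2$, and let $R_n^*(A)$ be the minimax risk (4).

**Theorem 5.4.** *For $0<A_1<A_2$,*
$$\min_{(\tilde k_n)}\ \sup_{A_1\le A\le A_2}\ \limsup_{n\to\infty}\frac{R_n(\tilde k;A)}{R_n^*(A)}=\Big(\frac{2A_2^2}{A_1^2+A_2^2}\Big)^2 .$$
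*If the supremum is over all $A>0$, the value is $4$, and $\bar k_n$ attains it.*

*Proof.* This is proved in Section S-3.4. ∎

## 6 Comparison between the MISE bounds of EW and SB

Theorems 4.2 and 5.2 immediately give the best worst-case value of (1).

**Corollary 6.1.** *Let $a<\infty$, $A=a+c$ and $d_n=o(r_n^2)$. Then*
$$\inf_{\tilde k}\sup_{\mathcal F(A)}\{d_n+E(\tilde k-k)^2\}\sim\frac{(a+c)^4}{16k_-^2}\,r_n^2 .$$
*This value is attained by $\hat k_n$, which is strongly consistent, bounded, and bounded away from zero, as MB require.*

With MB's polynomially small choices of $d_n$, the worst-case values of the EW and SB expressions therefore have ratio tending to one, for every choice of $\tilde k_n$. Fixing the true density does not, in general, restore a polynomial rate.

**Theorem 6.2.** *Give $\mathcal F(A)$ the compact topology of weak convergence of $F$ and convergence of $k$. For any estimators $\tilde k_n$ and any positive $\epsilon_n\to0$,*
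$$\limsup_{n\to\infty}\frac{E_{F,k}(\tilde k_n-k)^2}{\epsilon_nr_n^2}=\infty$$
*for all $(F,k)$ outside a meagre set.*

*Proof.* This is proved in Section S-4. ∎

*Remark 1:* The term in (1) is a real cost of substituting a scale into a fixed mixing distribution, even the true one. Uniformly on $\mathcal F(A)$ and for $s\in[k_-,k_+]$,
$$\int(f_{F,s}-f_{F,k})^2f_{F,k}\asymp(s-k)^2 .$$
Indeed, $(f_{F,s}-f_{F,k})/(s-k)$ extends continuously to the compact set of all $(F,k,s)$. It never vanishes identically, because its analytic continuation is positive for large $y$: the derivative of $\log K$ in $s$ is $(y-\theta)^2/s^3-O(1)$.

*Remark 2:* When $F$ and $k$ are fitted jointly, their errors can compensate, and the density can be estimated at a nearly parametric rate (Ghosal and van der Vaart, 2001, for $a=\infty$). A uniformly polynomial MISE bound must therefore avoid the term $E(\tilde k_n-k)^2$ altogether.

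## Description of the supplement

Section S-1 collects notation and standard facts. Sections S-2, S-3 and S-4 prove the results of Sections 4, 5 and 6.

# Supplementary Material

## S-1 Preliminaries

Let $X$ be standard normal, $\gamma_v=N(0,v)$, $D=d/dy$, and $L_\nu(y)=\int e^{by}\,d\nu(b)$.

**Hermite polynomials.** We use the identities
$$xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad
h_j(x+t)=\sum_{p=0}^j\Big\{\binom jp\frac1{p!}\Big\}^{1/2}t^p\,h_{j-p}(x).\tag{6}$$
The second gives
$$EH_j(X+t)=t^j,\qquad Eh_j(X+t)^2\le e^{2|t|\sqrt j}.\tag{7}$$
By orthogonality, every monic polynomial $p$ of degree $M$ satisfies
$$E\,p(t+\sqrt v\,X)^2\ge v^MM!.\tag{8}$$
Also $2\sqrt N(1-CN^{-2/3})\le\xi_N<2\sqrt N$ (Szegő, 1975, Chapter VI). The Gauss rule $\gamma_{v,N}$ is a probability measure with $N$ atoms, at the zeros of $H_N(\cdot/\sqrt v)$. It agrees with $\gamma_v$ on polynomials of degree less than $2N$.

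**The critical number.** Put
$$\eta(N)=\Big\{\frac{A^2}{4N\Gamma_N(k)}\Big\}^N=(\lambda/N)^{\kappa N},\qquad
N_+=\lceil(1+4/\ell_n)N_n\rceil,\qquad N_-=\lfloor(1-4/\ell_n)N_n\rfloor .$$
Since $\eta(N_n)=n^{-1/2}$ and $-N^{-1}\log\eta(N)$ is increasing,
$$\sqrt n\,\eta(N_+)\le e^{-2\ell_n},\qquad\sqrt n\,\eta(N_-)\ge e^{2\ell_n}.\tag{9}$$
For large $n$ we have $N_\pm\le J_n$, and $\sqrt{J_n}=o(\ell_n)$. Implicit differentiation gives
$$\frac{\partial\log\omega_n}{\partial\log k}=\frac2{1+\log(N_n/\lambda)}\in(0,1)\quad\text{for large }n.\tag{10}$$

**The truncated model.** Let $a<\infty$. On $[-a,a]$ we have $1/C\le f_{F,k}\le C$ and
$$f_{F,k}(y)=e^{-y^2/(2k^2)}L_\nu(y).\tag{11}$$
Here $\nu$ is the image of $F$ under $\theta\mapsto\theta/k^2$, reweighted by a positive continuous function. Conversely, every density of the form (11) with $\nu\ge0$ supported in $[-A/k^2,A/k^2]$ equals $f_{F,k}$ for some $F$ on $[-A,A]$ with as many atoms as $\nu$.

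Put $\Lambda_N=(2/a)\{(2N)!\}^{1/(2N)}$, which is at least $4N/(ea)$. Rodrigues' formula for Legendre polynomials gives $\|\pi_N^{(2N)}\|_\infty=\Lambda_N^{2N}$. Integration by parts and the Cauchy–Schwarz inequality show that $\|\pi_N^{(r)}\|_2$ is log-convex in $r\in\{0,\dots,2N\}$. With Stirling's formula, we obtain
$$\|\pi_N^{(r)}\|_2\le\sqrt{2a}\,\Lambda_N^r,\qquad\frac{\Lambda_N^{2N}}{N!}\asymp\Big\{\frac{\Gamma_N(k)}{k^4}\Big\}^N,\qquad\int\pi_N\ge\frac1{CN}.\tag{12}$$
Since $\pi_N$ vanishes to order $2N$ at $\pm a$,
$$\int g_{s,r,N}\,f_{F,k}=\frac{(-1)^r}{\|\pi_N^{(r)}\|_2}\int\pi_N\,D^r\big[e^{y^2/(2s^2)}f_{F,k}\big].\tag{13}$$

## S-2 Proofs for Section 4

### S-2.1 Proof of Lemma 4.1

Let $S=\sum_{i<N}l_ih_i$, where $l_i$ is a positive multiple of $h_i(\xi_N)$, with the common factor chosen so that $\sum l_i^2=1$. All $l_i$ are positive, by interlacing of zeros. The Christoffel–Darboux formula gives $(x-\xi_N)S=\sqrt N\,l_{N-1}h_N$. Consider
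$$P(x)=N(x-\xi_N+1/N)\,S(x)^2=(N^{3/2}l_{N-1}h_N+S)\,S .$$
This polynomial has degree $2N-1$, is nonpositive for $x\le\xi_N-1/N$, and has $EP(X)=1$. Since $\sum l_i\le\sqrt N$, it is a nonnegative combination of products $h_ih_{i'}$ with $i,i'\le N$, of total weight at most $2N^2$.

By (7), the coefficient of $H_{2j}$ in $h_ih_{i'}$ is the coefficient of $t^{2j}$ in $E\{h_i(X+t)h_{i'}(X+t)\}$. By (6), this is either zero or the single term
$$\Big\{\binom ip\binom{i'}{p'}\frac1{p!\,p'!}\Big\}^{1/2},\qquad p+p'=2j,\quad i-p=i'-p'.$$
The sequence $\binom Np/p!$ is log-concave, so this term is at most $\binom Nj/j!$. The even part of $P$ is the required polynomial. ∎

### S-2.2 The stochastic error

Let $I_k=[k,k_+]$ if $a=\infty$, and $I_k=[k_-,k_+]$ if $a<\infty$. Define
$$Z_J(F,k)=\max_{N\le J,\ r\le2N}\ \sup_{s\in I_k}\Big|\frac1n\sum_ig_{s,r,N}(Y_i)-\int g_{s,r,N}\,f_{F,k}\Big| .$$

**Lemma S.1.** *Under $(F,k)\in\mathcal F(A)$, we have $EZ_J(F,k)^2\le e^{C\sqrt J}/n$. If $a<\infty$, then also $\sum_nP(Z_{J_n}(F,k)>t_n)<\infty$.*

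*Proof.* A smooth function $U$ on $I_k$ satisfies $\sup U^2\le2U(k_+)^2+C\int U'^2$. There are $O(J^2)$ pairs $(r,N)$. It therefore suffices to bound the second moments of $g_{s,r,N}$ and $\partial_sg_{s,r,N}$ by $e^{C\sqrt J}$.

For $a<\infty$ these moments are at most $C$. For $a=\infty$ and $s\ge k$, the density of $Y/s$ given $\theta$ is at most $s/k$ times that of $X+\theta/s$. The bound then follows from (7) and
$$\partial_sh_r(y/s)=-s^{-1}\{rh_r+\sqrt{r(r-1)}\,h_{r-2}\}(y/s).$$

For the last claim, a polynomial of degree at most $4J$ and unit $L^2$ norm has supremum at most $CJ$ and variation at most $CJ^2$. Hence $Z_J$ is at most $CJ^2$ times the Kolmogorov–Smirnov statistic. The Dvoretzky–Kiefer–Wolfowitz inequality gives the summable bound $2\exp\{-e^{2\ell_n}/(CJ_n^4)\}$. ∎

### S-2.3 Proof of Theorem 4.2

We work on the event $Z_{J_n}(F,k)\le t_n$. By Lemma S.1 its probability is at least $1-e^{-\ell_n}$ for large $n$.

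At $s=k$ every statistic in (3) has nonnegative mean, by (7) if $a=\infty$ and by (11) and (13) if $a<\infty$. Hence $\bar k_n\ge k$.

Suppose now that (3) holds for some $s$ with
$$w:=s^2-k^2\ge w_*:=(1+5/\ell_n)\,\omega_n(A,k).$$
Then every statistic in (3) has mean at least $-2t_n$. Take $N=N_-$ and $x_N=\xi_N-1/N$. Both $N^{-2/3}$ and $w_*$ are $o(1/\ell_n)$. So for any fixed $C$ and large $n$,
$$(1+Cw_*)\,A/\sqrt{w_*}\le x_N<2\sqrt N.\tag{14}$$

*The case $a=\infty$.* The Hermite generating function gives
$$EH_{2j}(Y/s)=(w/s^2)^j\int H_{2j}(\theta/\sqrt w)\,dF(\theta).$$
By (14), we may apply Lemma 4.1 at $x=\theta/\sqrt w$ and integrate over $F$. Using $\sqrt{(2j)!}\le2^jj!$, we find
$$1\le2t_n\sum_jc_j\sqrt{(2j)!}\,(s^2/w)^j\le4N^2t_n\,(3+2k^2/w)^N .$$
Since $w\ge A^2/(4N)$, the right-hand side is at most $CN^2t_n/\eta(N)$.

*The case $a<\infty$.* Put $B=A/k^2$ and $v=k^{-2}-s^{-2}=w/\{k^2(k^2+w)\}$. By (11),
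$$u(y):=e^{y^2/(2s^2)}f_{F,k}(y)=\int e^{by-vy^2/2}\,d\nu(b),$$
and so
$$u^{(2j)}(y)=v^j\int H_{2j}\Big(\frac{b-vy}{\sqrt v}\Big)e^{by-vy^2/2}\,d\nu(b).$$
The argument of $H_{2j}$ is at most $B/\sqrt v+a\sqrt v$ in modulus. This bound is at most $x_N$ when $w=w_*$, by (14), and also when $v=k_-^{-2}$. It is convex in $\sqrt v$, so it is at most $x_N$ throughout. In particular $v\ge B^2/(4N)$.

Lemma 4.1 now gives $u+\sum_jc_jv^{-j}u^{(2j)}\le0$ on $[-a,a]$. Multiply by $\pi_N$, integrate, and use (12), (13) and $u\ge1/C$. With $z=4N\Lambda_N^2/B^2\ge N^3/C$, we obtain
$$\frac1{CN}\le CN^2t_n\sum_j\binom Nj\frac{z^j}{j!}\le CN^2t_n\frac{(z+N)^N}{N!}\le CN^2t_n\frac{z^N}{N!}\le\frac{CN^2t_n}{\eta(N)} .$$

In both cases (9) yields $1\le CN^3e^{-\ell_n}$, which is false for large $n$. Summability follows from Lemma S.1. ∎

## S-3 Proofs for Section 5

### S-3.1 The least favourable pair

For $a<\infty$, the ordinary Gauss rule has an error larger than we can afford by a factor of about $4^N$. We remove this factor by matching Laplace transforms at Chebyshev points. Two lemmas are needed.

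**Lemma S.2.** *Let $\psi\ne0$ be a signed measure on at most $m+1$ points of $[-a,a]$. Let $b_1,\dots,b_m$ be real zeros of $L_\psi$, repeated at most according to multiplicity. Then*
$$L_\psi(b)=\tau\prod_i(b-b_i)\,L_\rho(b)$$
*for some $\tau\ne0$ and some probability measure $\rho$ on $[-a,a]$.*

*Proof.* Put $\psi_0=\psi$, and let $\psi_i$ have density
$$-e^{-b_iy}\int_{(-\infty,y]}e^{b_it}\,d\psi_{i-1}(t).$$
Inductively $L_{\psi_{i-1}}(b_i)=0$. Hence $\psi_i$ is supported in $[-a,a]$, and $L_{\psi_{i-1}}(b)=(b-b_i)L_{\psi_i}(b)$.

If a primitive vanishes at both ends and changes sign $p$ times, its increments change sign at least $p+1$ times. Each step therefore removes a sign change. Since $\psi_0$ has at most $m$ of them, $\psi_m$ has constant sign. ∎

**Lemma S.3.** *Let $a<\infty$, $N\ge2$, $v>0$ and $B:=2\sqrt{Nv}+av\le A/k_-^2$. There is a positive measure $\nu$ with $N$ atoms in $[-B,B]$ such that*
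$$\sup_{|y|\le a}|e^{vy^2/2}-L_\nu(y)|\le e^{C\sqrt N}\,v^NN!/\Lambda_N^{2N}.$$

*Proof.* Let $y_1,\dots,y_{2N}$ be the zeros of the Chebyshev polynomial of degree $2N$ on $[-a,a]$. Let $U$ be the span of the functions $b\mapsto e^{y_ib}$. For a polynomial $q$ and a probability measure $\rho$ on $[-a,a]$,
$$\int qL_\rho\,d\gamma_v=\int e^{vy^2/2}\,E\,q(\sqrt v\,X+vy)\,d\rho(y).\tag{15}$$

*Step 1: construction.* We claim that $\int u\,d\gamma_v>0$ for every nonzero $u\in U$ that is nonnegative on $[-B,B]$. The nonnegative members of $U$ form a closed pointed cone, so we may assume that $u$ lies on an extreme ray.

Then $u$ has at least $2N-1$ zeros in $[-B,B]$, counted with multiplicity. Otherwise some $\tilde u\in U$ not proportional to $u$ would have all these zeros, and $u\pm t\tilde u$ would lie in the cone for small $t$.

By Lemma S.2, $u=qL_\rho$, where $q$ has degree $2N-1$ and is nonnegative on $[-B,B]$. The Gauss rule evaluates the expectation in (15) exactly, using $N$ points of $(-B,B)$. The polynomial $q$ cannot vanish at all of them, because each would be a double zero. This proves the claim.

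The Markov–Krein theorem (Karlin and Studden, 1966, Chapter II) states the following. On a Chebyshev space of dimension $2N$ over a compact interval, a linear functional that is strictly positive on nonzero nonnegative functions is represented by a positive measure with $N$ atoms. Let $\nu$ be such a measure on $[-B,B]$ for the functional $u\mapsto\int u\,d\gamma_v$ on $U$. Then
$$G(y):=e^{vy^2/2}-L_\nu(y)$$
vanishes at $y_1,\dots,y_{2N}$.

*Step 2: a differential bound.* Let $p_j(b)=v^{j/2}H_j(b/\sqrt v)$. By (7) and $Nv\le C$,
$$\int p_j(b)^2e^{by}\,d\gamma_v(b)\le Cv^jj!\qquad(j\le N,\ |y|\le a).$$
Let $j<N$. Some nonzero combination of $2j+1$ of the exponentials has double zeros at the roots of $p_j$. Lemma S.2 therefore gives a $\rho$ with $p_j^2L_\rho\in U$. Since $L_\rho\ge e^{-aB}$ on $[-B,B]$, it follows that $\int p_j^2\,d\nu\le Cv^jj!$.

The recurrence $p_N=bp_{N-1}-(N-1)vp_{N-2}$ and the bound $B^2\le CNv$ extend this to $j=N$. As $p_N(D)^2G(y)=\int p_N(b)^2e^{by}\,d(\gamma_v-\nu)(b)$, we conclude that
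$$\|p_N(D)^2G\|_\infty\le Cv^NN!.\tag{16}$$

*Step 3: passage to $G^{(2N)}$.* Let $g_0$ be smooth with $2r$ distinct zeros in $[-a,a]$. Put $g_i=(D-\beta_i)g_{i-1}$, where $|\beta_i|\le B$. By Rolle's theorem, $g_i$ has a zero between any two zeros of $g_{i-1}$. If $g_{i-1}(z)=0$, then
$$g_{i-1}(x)=\int_z^xe^{\beta_i(x-t)}g_i(t)\,dt.\tag{17}$$
Suppose that $r$ zeros of $g_0$ lie in $[-a,x]$. Taking $z$ to be the largest of them and inducting on $r$ gives
$$|g_0(x)|\le e^{2aBr}(x+a)^r\,\|g_r\|_\infty/r!.$$
Otherwise $r$ zeros lie in $[x,a]$, and the symmetric bound holds. Each of $g_r,\dots,g_{2r-1}$ still has a zero, so $r$ further uses of (17) give
$$\|g_0\|_\infty\le C^r\|g_{2r}\|_\infty/r!.\tag{18}$$

The roots $b_j$ of $p_N$ are symmetric about zero, so $p_N(D)^2=\prod_{j\le N}(D^2-b_j^2)$. Newton's interpolation formula for $x^N$ at the points $b_j^2$ gives
$$D^{2N}=\sum_{r=0}^N\alpha_r\prod_{j\le N-r}(D^2-b_j^2),\qquad0\le\alpha_r\le\binom NrB^{2r}.$$
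The $r$th product, applied to $G$, has at least $2r$ zeros. By (16) and (18),
$$\|G^{(2N)}\|_\infty\le Cv^NN!\sum_r\binom Nr\frac{C^r}{r!}\le e^{C\sqrt N}v^NN!.$$
Finally, the remainder formula for interpolation at Chebyshev points gives
$$\|G\|_\infty\le2(a/2)^{2N}\|G^{(2N)}\|_\infty/(2N)!=2\|G^{(2N)}\|_\infty/\Lambda_N^{2N}.\qquad∎$$

**Proof of Lemma 5.1 for $a<\infty$.** Choose $v$ so that $2\sqrt{Nv}+av=2\sqrt{Nw}/k^2$, which is at most $A/k^2$. Then $(1-C/N)w\le k^4v\le w$. Put $k'^{-2}=k^{-2}+v$, so that $k^2-k'^2=vk^2k'^2$ has the required size.

With $\nu$ from Lemma S.3, let $f'$ be the density proportional to
$$f_{\delta_0,k}(y)\,e^{-vy^2/2}L_\nu(y).$$
By (11), $f'=f_{F',k'}$ for a law $F'$ with $N$ atoms in $[-A,A]$. Lemma S.3 and (12) give
$$|e^{-vy^2/2}L_\nu(y)-1|\le\varepsilon:=e^{C\sqrt N}\{w/\Gamma_N(k)\}^N .$$
For large $N$ we have $\varepsilon\le1/3$. Hence $|f'/f_{\delta_0,k}-1|\le3\varepsilon$. ∎

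**Proof of Lemma 5.1 for $a=\infty$.** Take $k'^2=k^2-w$ and $F'=\gamma_{w,N}$. Note that $f_{\delta_0,k}=f_{\gamma_w,k'}\ge(k'/k)f_{\delta_0,k'}$. Let $\Delta_m$ be the difference between the $m$th moments of $\gamma_w$ and $F'$. Hermite expansion with respect to $f_{\delta_0,k'}$ gives
$$\chi^2\le\frac k{k'}\sum_{m\ge2N}\frac{\Delta_m^2}{k'^{2m}\,m!}.$$
The recurrence in (6) and the Cauchy–Schwarz inequality give $E\{h_N(X)^2|X|^r\}\le(2\sqrt{N+r})^r$. Interpolate $x^{2N+r}$ doubly at the Gauss nodes. The remainder formula and Minkowski's inequality yield
$$|\Delta_{2N+r}|\le\binom{2N+r}rw^NE\{H_N(X)^2(A+\sqrt w|X|)^r\}\le\binom{2N+r}rw^NN!\,\big(2A\sqrt{1+r/N}\big)^r .$$
Consequently,
$$\sqrt{\chi^2}\le\frac{Cw^NN!}{k'^{2N}\sqrt{(2N)!}}\sum_{r\ge0}\frac1{r!}\Big\{\frac{C(N+r)}{\sqrt N}\Big\}^r .$$
Since $(N+r)^r\le2^r(N^r+e^rr!)$, the sum is at most $e^{C\sqrt N}$ for large $N$. The lemma follows from $N!/\sqrt{(2N)!}\le CN^{1/4}2^{-N}$ and $(k/k')^{2N}\le C$. ∎

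### S-3.2 Proof of Theorem 5.2

*Upper bounds.* On the event of Theorem 4.2, relation (10) gives $\omega_n(A,\bar k_n)=\omega_n(A,k)\{1+O(r_n)\}$. Hence
$$|\hat k_n^2-k^2|\le\frac{\omega_n(A,k)}2\{1+O(1/\ell_n)\},\qquad|\hat k_n-k|\le\frac{\omega_n(A,k)}{4k}\{1+O(1/\ell_n)\}.$$
By (10), $\omega_n(A,k)$ is largest at $k_+$, and $\omega_n(A,k)/k$ is largest at $k_-$. The complementary event contributes $O(e^{-\ell_n})=o(r_n^2/\ell_n)$ to either risk.

*Lower bounds.* By Pinsker's inequality, the $n$-fold products $P_0,P_1$ of two densities are within total variation distance $\sqrt{n\chi^2}$. When this is less than one, the triangle inequality in $L^2(P_0\wedge P_1)$ gives, for any statistic $T$ and any reals $T_0,T_1$,
$$\{E_0(T-T_0)^2\}^{1/2}+\{E_1(T-T_1)^2\}^{1/2}\ge|T_0-T_1|\,\big(1-\sqrt{n\chi^2}\big)^{1/2}.\tag{19}$$
Apply Lemma 5.1 with $N=N_+\le\log n$ and $w=A^2/(4N)$. By (9), for large $n$,
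$$\sqrt{n\chi^2}\le e^{-\ell_n},\qquad(1-5/\ell_n)\,\omega_n(A,k)\le k^2-k'^2\le\omega_n(A,k).\tag{20}$$
For (5), take $k=k_+$. For (4), take $k^2=k_-^2+\omega_n(A,k_+)$. In both cases $k$ and $k'$ lie in $[k_-,k_+]$, and the result follows from (10), (19) and (20). ∎

### S-3.3 Proof of Theorem 5.3

Write $M=M_n$.

*Lower bound.* Apply Lemma 5.1 with $k=k_+$, $N=\min(M,\lceil N_n\rceil)$ and
$$w=(1-N^{-1/3})\min\{w_n(N,k_+),\,A^2/(4N)\}\sim w_n(\min(M,N_n),k_+).$$
Then $\sqrt{n\chi^2}\le\exp(C\sqrt N-N^{2/3})\to0$, and (19) gives the bound.

*A deterministic inequality.* Let $(F,k)$ and $(F',k')$ belong to $\mathcal F_M(A)$, with $w=k^2-k'^2>0$. Suppose that $Z_M(F,k)$ and $Z_M(F',k')$ are both at most $\zeta$. We claim that
$$w\le e^{Cw}\,\Gamma_M(k_+)\,(e^{C\sqrt M}\zeta)^{1/M}.\tag{21}$$
The means of $g_{s,r,M}$ under the two densities differ by at most $2\zeta$ for $s\in I_k$.

Suppose first that $a=\infty$. Let $p$ be monic of degree $M$, with roots in $[-A,A]$ that include the atoms of $F'$. Put
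$$Q(\theta)=E\,p(\theta+\sqrt w\,X)^2=\sum_rQ_r\theta^r,\qquad T(y)=\sum_rQ_rk^rH_r(y/k).$$
Then $ET(\theta+kX)=Q(\theta)$. Gaussian convolution is injective on polynomials, so $ET(\theta+k'X)=p(\theta)^2$. Thus $T$ has mean zero under $f_{F',k'}$ and, by (8), mean at least $w^MM!$ under $f_{F,k}$.

Since $|Q_{2M-r}|\le\binom{2M}rE(A+\sqrt w|X|)^r$, we get
$$w^MM!\le2\zeta\sum_r|Q_r|k^r\sqrt{r!}\le2\zeta k^{2M}\sqrt{(2M)!}\;E\,e^{\sqrt{2M}(A+\sqrt w|X|)/k}.$$
The right-hand side is at most $\zeta(2k^2)^MM!\,e^{C\sqrt M+CMw}$, which proves (21).

Suppose next that $a<\infty$. Let $\nu$ and $\nu'$ represent the two densities as in (11). Let $p$ be monic of degree $M$, with roots in $[-A/k_-^2,A/k_-^2]$ that include the atoms of $\nu'$. Put $v=k'^{-2}-k^{-2}\ge w/k^4$ and
$$u=e^{y^2/(2k'^2)}f_{F,k}=e^{vy^2/2}L_\nu .$$
Then $p(D)^2L_{\nu'}=0$, while (8) gives
$$p(D)^2u(y)=\int e^{by+vy^2/2}\,E\,p(b+vy+\sqrt v\,X)^2\,d\nu(b)\ge v^MM!\,u(y).$$
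By (12) and (13) with $s=k'$,
$$\frac{v^MM!}{CM}\le\int\pi_M\,p(D)^2(u-L_{\nu'})\le C\zeta(\Lambda_M+A/k_-^2)^{2M}\le C\zeta\Lambda_M^{2M}.$$
Another use of (12) gives (21).

*Upper bound.* If $M>N_n$, use $\hat k_n$ and (5). Otherwise $\bar w:=w_n(M,k_+)\le\omega_n(A,k_+)\to0$. Put $t=e^{M^{2/3}}/\sqrt n$. Let $\mathcal C$ be the set of members of $\mathcal F_M(A)$ at which $Z_M$ is within $t$ of its infimum over that class. Estimate $k^2$ by the midpoint of the smallest interval containing the squared scales in $\mathcal C$.

Let $Z$ be the value of $Z_M$ at the truth. If $Z\le t$, then the truth lies in $\mathcal C$, and $Z_M\le2t$ on $\mathcal C$. Inequality (21) first bounds the length of the interval by $C\bar w$. Applied again, it bounds the length by $\{1+o(1)\}\bar w$. The error is at most half this length.

If $Z>t$, then $Z_M\le2Z$ on $\mathcal C$, and (21) bounds the error by $C\bar wZ/t$. Lemma S.1 gives $E(Z/t)^2\le\exp(C\sqrt M-2M^{2/3})\to0$. This case therefore contributes $o(\bar w^2)$ to the risk. ∎

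### S-3.4 Proof of Theorem 5.4

Put $\beta=2A_2^2/(A_1^2+A_2^2)$. Take the pair used for (4) with $A=A_2$. Its first member has $F=\delta_0$, so it belongs to $\mathcal F(A_1)$. By (19),
$$R_n(\tilde k;A_1)^{1/2}+R_n(\tilde k;A_2)^{1/2}\ge\{2-o(1)\}R_n^*(A_2)^{1/2}.$$
Since $R_n^*(A_1)/R_n^*(A_2)\to(A_1/A_2)^4$, the value in the theorem is at least $\beta^2$.

Conversely, project $\bar k_n^2-\beta\kappa A_1^2r_n/4$ onto $[k_-^2,k_+^2]$ and take the square root. By Theorem 4.2 and (2), the limiting risk ratio at $A\in[A_1,A_2]$ is at most
$$\max\{\beta A_1^2/A^2,\ 2-\beta A_1^2/A^2\}^2\le\beta^2 .$$
With no subtraction, the ratio is at most $4$ for every $A$. Letting $A_2\to\infty$ in the lower bound shows that $4$ is optimal. ∎

## S-4 Proof of Theorem 6.2

Let $\mathcal B_m$ be the set of $(F,k)$ at which the risk is at most $m\epsilon_nr_n^2$ for all $n\ge m$. It is closed, by Fatou's lemma. It suffices to show that its interior is empty.

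Suppose not. Then the interior contains a point $(F,k)$ with $k>k_-$ and $F$ supported in $[-A+d,A-d]$ for some $d>0$. Carry out the construction leading to (20), with $d$ in place of $A$, and modify it as follows.

- If $a=\infty$, put $F_n=F*\gamma_{w,N}$. Convolving both densities with $F$ does not increase their $\chi^2$ divergence.
- If $a<\infty$, let $f_{F_n,k'}$ be proportional to $f_{F,k}\,e^{-vy^2/2}L_\nu$. This convolves the measure in (11) with $\nu$, and the bound on the density ratio is unchanged.

In both cases $(F_n,k')\in\mathcal F(A)$ for large $n$, $n\chi^2\to0$, and $\liminf(k-k')/r_n>0$.

Moreover $(F_n,k')\to(F,k)$. For $a=\infty$ this holds because $\gamma_{w,N}$ has variance $w\to0$. For $a<\infty$ it holds because $L_\nu\to1$ on $[-a,a]$, which forces $\nu\to\delta_0$.

Both points therefore eventually lie in $\mathcal B_m$, where the risk is $o(r_n^2)$. This contradicts (19). ∎
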